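\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm,algpseudocode,float}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}

\title{Superlinear No Free Lunch Theorems for\\ Stochastic Gradient MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient Langevin dynamics (SGLD) tries to sample a posterior distribution cheaply by working with random minibatches of the $n$ observations. Pillai, Smith and Zaman \cite{PSZ} proved that after $o(n)$ data accesses it cannot be accurate both for an exponential family posterior and for a reweighted version of it. They also observed that no known lower bound for subsampling MCMC grows faster than $n$. We prove superlinear bounds with sharp constants. For $d$-fold products of exponential families with $d\gg n/\log n$, every algorithm driven by i.i.d.\ minibatches has total variation error tending to $1$ until it has made, to leading order,
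\[
n\Big[\log n-\big(\sqrt{\log n}-\sqrt{d/(2n)}\big)_+^2\Big]
\]
accesses. In the Gaussian family, a new sampler attains this threshold whenever $d\gg n(\log\log n)^2/\log n$. Our bounds concern a single chain and its actual posterior, and they extend to arbitrary pre-calculations of limited size. For linear regression with average leverage $h$ we obtain the lower bound $\sqrt h\,n\log n$, which is sharp for $h\ge1/4$.
\end{abstract}

\section{Introduction}

A standard MCMC step uses the whole dataset, which is expensive when the number $n$ of observations is large. SGLD \cite{WT} and its many relatives replace this step by one that uses a random minibatch of size $M$. A run of $T$ steps then makes $TM$ data accesses. This paper asks how large $TM$ has to be before any algorithm of this kind can return one accurate posterior sample.

Our starting point is the main theorem of Pillai, Smith and Zaman \cite[Theorem 1]{PSZ}. It concerns one-parameter exponential families and runs with $TM=o(n)$, and it bounds from below the sum of the errors of two SGLD chains, one of which uses a perturbed minibatch distribution. We work with products of $d\ge1$ such families and go further in three ways. First, we show that the error of the \emph{unperturbed} chain alone tends to $1$, for any update rule. Second, we allow the algorithm $s$ bits of arbitrary pre-calculation on the full dataset. Third, and most importantly, we identify a range of dimensions in which the conclusion persists far beyond $TM=o(n)$. Put
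\begin{equation}\label{EqK}
\alpha=\frac dn,\qquad L=\log\frac{n}{s+1},\qquad
K^*=\begin{cases}\sqrt{2\alpha L}-\alpha/2,&\alpha\le 2L,\\ L,&\alpha>2L.\end{cases}
\end{equation}
Theorem \ref{ThmShort} shows that the error tends to $1$ in every dimension if $4^{s/d}\,TM=o(n)$. Our main result, Theorem \ref{ThmLong}, shows that if $K^*\to\infty$, then the error tends to $1$ whenever $TM\le(1-a)nK^*$, for any fixed $a>0$. Theorem \ref{ThmUpper} shows that for Gaussians, in nearly all of this range, $(1+a)nK^*$ accesses bring the error to $0$. Theorem \ref{ThmReg} gives corresponding results for linear regression.

We briefly review earlier work. The survey \cite{BDH} documents the difficulty of obtaining real savings from subsampling. The papers \cite{NDH} and, more recently, \cite{MNS} compare the costs of SGLD and of its full-gradient counterpart through error estimates for those two algorithms. Johndrow, Pillai and Smith \cite{JPS} prove lower bounds for general subsampling chains with control variates. Their bounds are strongest for reversible chains, and are at most linear in $n$. Besides the theorem above, \cite{PSZ} states a bound for $TM\gg n$, but that bound tends to $0$. The closing section of \cite{PSZ} raises three issues: other models, general pre-calculations, and the absence of any superlinear lower bound. Our results bear on all three.

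There are also lower bounds for sampling from a stochastic gradient oracle \cite{CBL,CCDR,OW}. They apply to suitably chosen oracles with fresh noise. They do not cover an algorithm that sees labelled observations from a fixed dataset and may remember them. Such an algorithm knows the entire dataset after about $n\log n$ draws, so no bound for this class can exceed $n\log n$. Theorem \ref{ThmLong} reaches this ceiling when $d\ge2n\log n$. To our knowledge, it is the first superlinear bound for the class.

The key observation is that, seen from a true posterior draw, the data look like an i.i.d.\ sample from the model at that draw. This identity is familiar from software testing \cite{Gew}. Observations that the algorithm never read follow a slightly different law, and in high dimension they create too many outliers. The algorithm cannot compensate by fitting the other observations more closely, since those cannot contribute a negative number of outliers. The statistic we use to define outliers is borrowed from tracing attacks in data privacy \cite{DSSUV,CWZ}. For $s=0$, the curve \eqref{EqK} is a reparametrization of the boundary at which the maximum test detects a sparse normal mixture \cite{DJ}. What is new here is that this curve limits every sampler, and that some sampler attains it.

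\section{Notation and a Generic Bound}

We first set up a class of algorithms, and then prove an inequality that holds for every model.

\subsection{Basic Notation}

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. Limits are taken as $n\to\infty$. The algorithm and the integers $d,s,T,M$ may depend on $n$, while constants $c,C$ do not. Whenever $L$ appears, we assume $s+1<n$.

The parameter $\theta$ is drawn from the prior. Given $\theta$, the dataset $\X_n=(X_1,\dots,X_n)$ is i.i.d.\ from $P_\theta$. We write $p(\cdot\mid\X_n)$ for the posterior, and $\theta'$ for a draw from it that is conditionally independent of $\theta$ given $\X_n$. By Bayes' rule,
\begin{equation}\label{EqBayes}
(\theta',\X_n)\ \text{ has the same distribution as }\ (\theta,\X_n).
\end{equation}
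All spaces are standard Borel and all maps are measurable.

\subsection{A Representation of Subsampling Algorithms}

By a \emph{sampler} we mean any procedure of the following form. There is no limit on its memory or computation.

\begin{algorithm}[H]
\caption{Sampling with $s$ bits of pre-calculation}
\begin{algorithmic}[1]
\State Draw a random seed $U$, independent of $(\theta,\X_n)$.
\State Compute a message $\Gamma=\Gamma(\X_n,U)\in[2^s]$. This step is free, and does not count as reading any observation.
\State Read observations one at a time. The next index and the decision to stop are functions of $U$, $\Gamma$ and the values read so far.
\State Return a function $Z$ of $U$, $\Gamma$ and the values read.
\end{algorithmic}
\end{algorithm}

The error of a sampler is
\[
\err=\E\,\|\mathcal L(Z\mid\X_n)-p(\cdot\mid\X_n)\|_{\TV}.
\]
Thus $\err\to1$ means that the total variation distance tends to its largest possible value in probability. A \emph{minibatch sampler of cost $B$} is a sampler whose seed contains $B$ i.i.d.\ uniform elements of $[n]$, and which reads only the observations with those indices.

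\begin{example}
SGLD iterates
\[
Z_t=Z_{t-1}+\frac{\epsilon_t}{2}\Big(\nabla\log p(Z_{t-1})+\frac nM\sum_{j=1}^M\nabla\log p(X_{E_t[j]}\mid Z_{t-1})\Big)+\sqrt{\epsilon_t}\,U_t,
\]
with $E_t$ uniform on $[n]^M$ and $U_t$ standard normal. Returning $Z_T$ gives a minibatch sampler of cost $TM$. So does every chain in the forward-mapping class of \cite{PSZ} that draws its minibatches in this way and sees the data only through them, including chains that store past gradients. The starting point and tuning parameters may depend on the full dataset through $\Gamma$.
\end{example}

Both $Z$ and $\theta'$ are conditionally independent of $\theta$ given $\X_n$. Hence $\err$ equals the total variation distance between the laws of $(\theta,Z,\X_n)$ and $(\theta,\theta',\X_n)$. In particular, for every measurable set $\mathcal E$,
\begin{equation}\label{EqTest}
\err\ge\PP[(\theta,\theta',\X_n)\in\mathcal E]-\PP[(\theta,Z,\X_n)\in\mathcal E].
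\end{equation}
The same holds if $\mathcal E$ is chosen at random, independently of everything else.

\subsection{Unread Observations Create Outliers}

\begin{thm}\label{ThmGeneric}
Fix any model and prior, an integer $1\le\ell<n$, and $\delta,\lambda>0$. Let $\mathcal O=\mathcal O(\theta',X_1,\dots,X_{n-\ell})$ be a subset of the sample space of one observation, and set
\[
q=P_\theta(\mathcal O),\qquad q'=P_{\theta'}(\mathcal O).
\]
If a sampler leaves at least $\delta n$ observations unread with probability at least $1-\beta$, then
\[
\err\ge\PP\Big[\delta q\ge\lambda\Big(q'+\frac{s+1}{\ell}\Big)\Big]-\beta-\frac{16}{\lambda}.
\]
\end{thm}

\begin{proof}
We may assume that $\lambda\ge16$ and $\delta\ell\ge\lambda(s+1)$, since otherwise the right-hand side is negative. Put the indices in a uniformly random order, independently of everything else. Let $G$ be the list of the first $n-\ell$ indices and $H$ the set of the last $\ell$. For a candidate parameter $z$, let
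\[
\mathcal O_z=\mathcal O(z,X_G),\qquad N_z=\#\{i\in H:X_i\in\mathcal O_z\}.
\]
We say that $z$ \emph{passes} if
\begin{equation}\label{EqPass}
\delta P_\theta(\mathcal O_z)\ge\lambda\Big(P_z(\mathcal O_z)+\frac{s+1}\ell\Big)
\qquad\text{and}\qquad N_z\le\frac{\delta\ell}{4}P_\theta(\mathcal O_z).
\end{equation}

We first consider a true posterior draw. By \eqref{EqBayes}, given $(\theta',G,X_G)$, the count $N_{\theta'}$ is binomial with mean $\ell P_{\theta'}(\mathcal O_{\theta'})$. It exceeds $\lambda/4$ times this mean with probability at most $4/\lambda$. If it does not, the first condition in \eqref{EqPass} implies the second. By exchangeability,
\begin{equation}\label{EqTruePass}
\PP[\theta'\text{ passes}]\ge\PP\Big[\delta q\ge\lambda\Big(q'+\frac{s+1}{\ell}\Big)\Big]-\frac4\lambda .
\end{equation}

We next consider the sampler. For $g\in[2^s]$, run it with $\Gamma$ replaced by the constant $g$. Let $Z_g$ be the output and $\mathcal U_g$ the set of unread indices. Since $H$ is independent of this run, the Chernoff bound for sampling without replacement \cite{Hoe} gives
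\[
\PP\big[\,\#\mathcal U_g\ge\delta n,\ \#(\mathcal U_g\cap H)<\delta\ell/2\,\big]\le e^{-\delta\ell/8}\le e^{-\lambda(s+1)/16}.
\]
Now condition on $\theta$, $U$, the random order, the values read in this run, and $X_G$. This fixes $Z_g$, $\mathcal U_g$, $\mathcal O_{Z_g}$ and the truth of the first condition in \eqref{EqPass}. Every decision in the run depended only on values already read, so the observations indexed by $\mathcal U_g\cap H$ are still i.i.d.\ from $P_\theta$. Suppose that there are at least $\delta\ell/2$ of them and that the first condition holds. The count $N_{Z_g}$ is at least the number of them that fall in $\mathcal O_{Z_g}$. By the Chernoff bound, the second condition therefore has conditional probability at most
\[
\exp\big(-\delta\ell P_\theta(\mathcal O_{Z_g})/16\big)\le e^{-\lambda(s+1)/16}.
\]
The actual run is the one with $g=\Gamma$. A union bound over $g$ gives
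\[
\PP[Z\text{ passes}]\le\beta+\big(2e^{-\lambda/16}\big)^{s+1}\le\beta+\frac{12}\lambda.
\]
Combining this with \eqref{EqTruePass} and \eqref{EqTest} completes the proof.
\end{proof}

We will always take $\ell=\lceil n/L\rceil$ with $L\to\infty$, so that $\ell=o(n)$ and $(s+1)/\ell\le Le^{-L}$. Theorem \ref{ThmGeneric} then gives $\err\to1$ provided that $\beta\to0$ and
\begin{equation}\label{EqCriterion}
\frac{\delta q}{q'+Le^{-L}}\to\infty\quad\text{in probability}.
\end{equation}

\section{Lower Bounds for Exponential Families}

In this section $X_i=(X_{i1},\dots,X_{id})$, and the likelihood and prior are
\[
p(x\mid\theta)=\prod_{j=1}^d h_0(x_j)\exp\big(\theta_jR(x_j)-A(\theta_j)\big),\qquad p(\theta)=\prod_{j=1}^dp_0(\theta_j),
\]
where $h_0,R,A,p_0$ do not depend on $n$. The case $d=1$ is the model of \cite{PSZ}.

\begin{assumption}\label{Ass}
The density $p_0$ has bounded variation on $\mathbb R$ and is supported in a closed interval $J$. On the set of points within some fixed positive distance of $J$, the function $A$ is finite, $A''$ is bounded away from $0$, and $A'',A''',A''''$ are bounded.
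\end{assumption}

The conditions on $A$ hold for every nondegenerate family if $J$ is a compact subset of the interior of the natural parameter space. For the Gaussian location family they hold with $J=\mathbb R$.

\subsection{Construction of the Outlier Statistic}

Let $\bar R_j$ and $\tilde R_j$ be the averages of $R(X_{ij})$ over $i\le n$ and over $i\le n-\ell$, respectively. Define
\[
c_j=\frac{\tilde R_j-A'(\theta'_j)}{A''(\theta'_j)},\qquad
W(x)=\sum_{j=1}^dc_j\big(R(x_j)-A'(\theta_j')\big).
\]
Thus $W(x)$ measures how well the gradient contributed by $x$ at $\theta'$ aligns with the average gradient. Under $P_{\theta'}$ it has mean $0$ and variance $V'$, and under $P_\theta$ it has mean $D$ and variance $V$, where
\[
V'=\sum_jc_j^2A''(\theta_j'),\qquad V=\sum_jc_j^2A''(\theta_j),\qquad D=\sum_jc_j\big(A'(\theta_j)-A'(\theta'_j)\big).
\]
The next two lemmas show that these two laws behave like $N(0,\alpha)$ and $N(\alpha,\alpha)$ far into their tails. They are proved in Appendix \ref{App}.

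\begin{lemma}\label{LemMoments}
Under Assumption \ref{Ass}, $\E|\theta-\theta'|^2\le Cd/n$. If also $d\to\infty$ and $\ell=o(n)$, then $V'/\alpha\to1$ and $D/\alpha\to1$ in probability, and
\[
V/V'=1+O_P(n^{-1/2}),\qquad \max_j|c_j|/\sqrt{\alpha}=O_P(d^{-1/4}).
\]
\end{lemma}

\begin{lemma}\label{LemTails}
Under Assumption \ref{Ass}, let $\vartheta\in J^d$, and let $b_1,\dots,b_d$ satisfy $\sum_jb_j^2A''(\vartheta_j)=1$ and $\max_j|b_j|\le\varepsilon$. If $t\ge0$ and $\varepsilon(1+t)^3\le c$, then
\[
P_\vartheta\Big[\sum_jb_j\big(R(x_j)-A'(\vartheta_j)\big)>t\Big]=\bar\Phi(t)\big(1+O(\varepsilon(1+t)^3)\big).
\]
The constants depend only on the bounds in Assumption \ref{Ass}.
\end{lemma}

\subsection{Short Runs}

We begin with the regime of \cite[Theorem 1]{PSZ}, where a volume argument is enough.

\begin{thm}\label{ThmShort}
Suppose that Assumption \ref{Ass} holds, and let $d\ge1$ be arbitrary. If a sampler reads at most $m\ge1$ observations and $4^{s/d}m=o(n)$, then $\err\to1$.
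\end{thm}

\begin{proof}
Fix $\lambda>0$ and let $\rho^2=\lambda d/n$. By Lemma \ref{LemMoments}, $\PP[|\theta'-\theta|\le\rho]\ge1-C/\lambda$.

Fix the seed, replace $\Gamma$ by a constant, and pad the run so that it reads exactly $m$ distinct observations. Given $\theta$, the sequence $y$ of values read is i.i.d.\ from $P_\theta$, and the output is a function $z(y)$. A ball of radius $\rho$ has volume at most $(2\pi e\lambda/n)^{d/2}$. Integrating first over $\theta$,
\[
\PP[|z(y)-\theta|\le\rho]\le\Big(\frac{2\pi e\lambda}n\Big)^{d/2}\int\sup_\vartheta\,p(\vartheta)p(y\mid\vartheta)\,dy.
\]
The integral factorizes over the $d$ coordinates. In one coordinate, we bound the supremum over $\vartheta\in\mathbb R$ by the total variation in $\vartheta$. By the product rule, each factor is at most
\[
\int|dp_0|+\int p_0(\vartheta)\,\E_\vartheta\Big|\sum_{i=1}^m\big(R(y_i)-A'(\vartheta)\big)\Big|\,d\vartheta\le C\sqrt m.
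\]
Averaging over the seed, summing over the $2^s$ messages and applying \eqref{EqTest}, we get
\[
\err\ge1-\frac C\lambda-\Big(\frac{C\lambda\,4^{s/d}m}{n}\Big)^{d/2}.
\]
Let $n\to\infty$ and then $\lambda\to\infty$.
\end{proof}

\begin{remark}[Why is one chain enough?]
In \cite{PSZ} the true parameter is fixed and the chain may start at its own target. One chain can then be correct by accident, which is why a sum of two errors appears there. We draw the parameter from the prior, and we count any dependence of the starting point on the data among the $s$ bits. These two conventions rule out such accidents.
\end{remark}

\subsection{Main Result: Long Runs}

Recall $K^*$ from \eqref{EqK}. For $s=0$, we have $K^*\to\infty$ exactly when $d\gg n/\log n$.

\begin{thm}\label{ThmLong}
Suppose that Assumption \ref{Ass} holds and $K^*\to\infty$, and fix $0<a<1$. Then $\err\to1$ for:
\begin{enumerate}
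\item[(i)] every sampler that, with probability tending to $1$, leaves at least $\frac12ne^{-(1-a)K^*}$ observations unread;
\item[(ii)] every minibatch sampler of cost at most $(1-a)nK^*$, and in particular SGLD with $TM\le(1-a)nK^*$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $K^*\le\min(L,\sqrt{2\alpha L})$, we have $L\to\infty$ and $d\gg n/\log n$. Fix $0<\eta<1$ with $(1-\eta)^2>1-a$, and set
\[
t_1=(1-\eta)\sqrt{2L},\qquad t_0=(1-\eta)\big(\sqrt{2L}-\sqrt\alpha\big)_+ .
\]
Then $(t_1^2-t_0^2)/2=(1-\eta)^2K^*$. We verify \eqref{EqCriterion} with
\[
\delta=\tfrac12e^{-(1-a)K^*},\qquad\mathcal O=\{x:W(x)>t_1\sqrt{V'}\}.
\]

We first find the probability of an outlier under $P_{\theta'}$. As $d^{-1/4}(\log n)^{3/2}\to0$, Lemmas \ref{LemMoments} and \ref{LemTails} give
\[
q'=(1+o_P(1))\,\bar\Phi(t_1).
\]
Since $\log\bar\Phi(t_1)\sim-(1-\eta)^2L$, the term $Le^{-L}$ in \eqref{EqCriterion} is negligible compared with $q'$.

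We next show that outliers are much more likely under $P_\theta$. By Lemma \ref{LemMoments}, with probability tending to $1$ we have $D/\sqrt{V'}\ge(1-\eta)\sqrt\alpha\ge t_1-t_0$. On this event,
\[
q\ge P_\theta\Big[\frac{W-D}{\sqrt V}>t_0\sqrt{V'/V}\Big]=(1+o_P(1))\,\bar\Phi(t_0),
\]
by Lemma \ref{LemTails} and the fact that $(1+t_0)^2|V'/V-1|=o_P(1)$. The function $e^{t^2/2}\bar\Phi(t)$ is decreasing, so
\[
\frac{\delta\,\bar\Phi(t_0)}{\bar\Phi(t_1)}\ge\delta e^{(t_1^2-t_0^2)/2}=\tfrac12\exp\big(((1-\eta)^2-(1-a))K^*\big)\to\infty .
\]
This proves (i).

For (ii), let $K=(1-a)K^*\le(1-a)\log n$. The number of indices missed by at most $nK$ uniform draws has mean at least
\[
n(1-1/n)^{nK}=(1-o(1))ne^{-K}\to\infty.
\]
Its variance is at most its mean, because the events that two different indices are missed are negatively correlated. By Chebyshev's inequality, the hypothesis of (i) holds.
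\end{proof}

Part (i) shows that even an algorithm that chooses its own indices must read $(1-o(1))n$ of the observations.

\subsection{A Sampler That Attains the Bound}

The constant in Theorem \ref{ThmLong} cannot be improved. The idea is that isotropic Gaussian noise already has a component along each unread observation. If the coefficients of the observations that are read are drawn from a compensating distribution, this noise can stand in for the missing data.

\begin{thm}\label{ThmUpper}
Let $P_\theta=N(\theta,I_d)$, with prior $N(0,\tau^2I_d)$. Suppose that $L\to\infty$, that $K^*/\log L\to\infty$, and that either $s=0$ or $\alpha\le2L$. For every $a>0$, there is a minibatch sampler of cost at most $(1+a)nK^*$ with $\err\to0$.
\end{thm}

For $s=0$, the hypothesis is that $d\gg n(\log\log n)^2/\log n$.

\begin{proof}
If $s=0$ and $\alpha>2L$, then $K^*=\log n$. The draws then cover all of $[n]$ with probability $1-O(n^{-a})$, and we can sample exactly. So assume $\alpha\le2L$. Fix $\eta>0$ with $(1+\eta)^2<1+a$, and set
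\[
\mu=(1+\eta)\sqrt\alpha,\qquad t=(1+\eta)\sqrt{2L}-\mu\ge0,
\]
\[
\varepsilon=\bar\Phi(t)\le\tfrac12,\qquad\delta=\tfrac12e^{-\mu t-\mu^2/2}=\tfrac12e^{-(1+\eta)^2K^*}.
\]
Define
\[
f_0(b)=\frac{\varphi(b)\mathbf 1\{b\ge-t\}}{1-\varepsilon},\qquad f_1(b)=\frac{\varphi(b-\mu)-\delta f_0(b)}{1-\delta}.
\]
For $b\ge-t$ we have $\varphi(b-\mu)/\varphi(b)=e^{\mu b-\mu^2/2}\ge2\delta$. Hence $f_1$, like $f_0$, is a probability density.

\emph{Reading the data.} Let $r=\lceil n/L^2\rceil$. First draw indices until exactly $r$ remain unseen. Call this set $\mathcal R$, and let $\bar X_0$ be the mean of the other $n-r$ observations. This takes at most $n\log(n/r)\le2n\log L=o(nK^*)$ draws in expectation. Then make a further $\mathrm{Poisson}(n\log(1/\delta))$ draws, and let $S\subseteq\mathcal R$ be the set of new indices seen. Each element of $\mathcal R$ is missed independently with probability $\delta$. The total number of draws exceeds $(1+a)nK^*$ with probability $o(1)$, so stopping at that budget changes the error by $o(1)$.

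For $i\in\mathcal R$, put $v_i=(X_i-\bar X_0)/(\mu\sqrt n)$. The full sample mean $\bar X$ satisfies
\[
\sqrt n(\bar X-\bar X_0)=\mu\sum_{i\in\mathcal R}v_i.
\]
A $d\times r$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt r+O_P(1)$ \cite[Section 7.3]{Ver}. Also, $r=o(\min(n,d))$ and $\E|\bar X_0-\theta|^2=d/(n-r)$. The matrix with columns $X_i-\bar X_0$, $i\in\mathcal R$, therefore has norm at most
\[
\sqrt d+\sqrt r+O_P(1)+\sqrt r\,|\bar X_0-\theta|=(1+o_P(1))\sqrt d .
\]
So with probability tending to $1$,
\begin{equation}\label{EqPSD}
\sum_{i\in\mathcal R}v_iv_i^\top\preceq I_d .
\end{equation}
From now on we condition on $\X_n$ and $\mathcal R$, and assume \eqref{EqPSD}.

\emph{Forming a candidate.} Draw independent $b_i\sim f_1$ for $i\in S$, and set
\[
Y=\sum_{i\in S}b_iv_i+N\Big(0,\ I_d-\sum_{i\in S}v_iv_i^\top\Big).
\]
This uses only observations that were read. (If the covariance is not positive semidefinite, which \eqref{EqPSD} excludes, set $Y=0$.) By \eqref{EqPSD}, the law $Q_S$ of $Y$ given $S$ is also the law of
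\begin{equation}\label{EqRep}
\sum_{i\in\mathcal R}b_iv_i+N\Big(0,\ I_d-\sum_{i\in\mathcal R}v_iv_i^\top\Big),
\end{equation}
where the $u=\#(\mathcal R\setminus S)$ additional coefficients are independent with density $\varphi$. Let $Q_S^*$ be the law of \eqref{EqRep} when they have density $f_0$ instead. Since $\varphi\ge(1-\varepsilon)f_0$,
\begin{equation}\label{EqDom}
Q_S\ge(1-\varepsilon)^uQ^*_S .
\end{equation}
When $Q_S^*$ is averaged over $S$, the coefficients become i.i.d.\ with density $\delta f_0+(1-\delta)f_1=\varphi(\cdot-\mu)$. Thus, exactly,
\begin{equation}\label{EqExact}
\E_S\,Q_S^*=N\big(\sqrt n(\bar X-\bar X_0),\,I_d\big).
\end{equation}

\emph{Using the message.} We use rejection sampling with a shared seed, as in \cite{HJMR}. The seed contains the randomness for $2^s$ candidates that are independent given $S$. The pre-calculation accepts each with probability $(1-\varepsilon)^u(dQ_S^*/dQ_S)(Y)$, which is at most $1$ by \eqref{EqDom}. It sends the number of the first accepted candidate, or $1$ if there is none, and the sampler uses that candidate. When $s=0$ no pre-calculation is needed. In all cases, the law of the chosen candidate given $S$ is within
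\[
\Delta=\big(1-(1-\varepsilon)^u\big)^{2^s}
\]
of $Q_S^*$ in total variation. Now
\[
\E[u\varepsilon]\le n\delta e^{-t^2/2}\le ne^{-(t+\mu)^2/2}=ne^{-(1+\eta)^2L}=o(s+1).
\]
If $u\varepsilon\le\zeta(s+1)$, then
\[
\Delta\le\min\big\{2\zeta(s+1),\ \exp(-2^se^{-2\zeta(s+1)})\big\},
\]
which tends to $0$ as $\zeta\to0$, uniformly in $s\ge0$. Hence $\E\Delta\to0$.

By \eqref{EqExact}, the law of $\bar X_0+Y/\sqrt n$ is therefore within $o(1)$ of $N(\bar X,I_d/n)$. The posterior is $N(\kappa\bar X,\kappa I_d/n)$ with $\kappa=n/(n+\tau^{-2})$. It remains to return $\kappa(\bar X_0+Y/\sqrt n)$ plus independent $N(0,\kappa(1-\kappa)I_d/n)$ noise.
\end{proof}

\section{Lower Bounds for Linear Regression}

In regression, the cost is of order $n\log n$ as soon as $d$ is proportional to $n$. Let $X_i=(\xi_i,y_i)$ with $y_i=\xi_i\cdot\theta+e_i$, where
\[
\xi_i\sim N(0,I_d),\qquad e_i\sim N(0,1),\qquad\theta\sim N(0,\sigma^2I_d/d)
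\]
are independent. Assume that $\sigma>0$ is fixed and $d/n\to\alpha_0\in(0,\infty)$. Define $v>0$ and $h\in(0,1)$ by
\begin{equation}\label{EqV}
\frac1v=\frac1{\sigma^2}+\frac1{\alpha_0(1+v)},\qquad h=\frac v{1+v}.
\end{equation}
The number $h$ is the limiting average leverage, that is, the effective number of parameters per observation. It tends to $\min(\alpha_0,1)$ as $\sigma\to\infty$.

For the first $m$ observations, let $\Xi$ be the design matrix, $\hat\theta_m$ the posterior mean, $\Sigma_m=(\Xi^\top\Xi+d\sigma^{-2}I_d)^{-1}$ the posterior covariance, and $H=\Xi\Sigma_m\Xi^\top$ the hat matrix. The following standard facts are checked in Appendix \ref{App}.

\begin{lemma}\label{LemDesign}
If $m/n\to1$, then $\tr\Sigma_m\to v$ in $L^1$. For each $h'>h$ there is a $c=c(h',\sigma,\alpha_0)>0$ such that $\PP[\max_iH_{ii}>h']\le e^{-cn}$ for large $n$.
\end{lemma}

We also need the effect of deleting one random observation. The proof uses case-deletion weights, whose moments are known to depend on leverage \cite{Per}.

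\begin{lemma}\label{LemDelete}
Let $1<\gamma<2$ with $\gamma^2h<1$. For $n-\sqrt n\le m\le n$,
\[
\E\Big\|\frac1m\sum_{i=1}^mp(\cdot\mid\X_m\setminus X_i)-p(\cdot\mid\X_m)\Big\|_{\TV}\le Cn^{1/\gamma-1}.
\]
\end{lemma}

\begin{proof}
The left-hand side equals $\frac1{2m}\E|\sum_iw_i-m|$, where
\[
w_i=\frac{p(\theta\mid\X_m\setminus X_i)}{p(\theta\mid\X_m)}=\frac{p(y_i\mid\xi_i,\X_m\setminus X_i)}{p(y_i\mid\xi_i,\theta)}.
\]
Choose $h'>h$ with $\gamma^2h'<1$. By Lemma \ref{LemDesign}, we may condition on a design with $\max_iH_{ii}\le h'$.

Given the design, $y$ is centered Gaussian with precision matrix $I-H$. So $r=(I-H)y$ has covariance $I-H$, and with $z_i=r_i/\sqrt{1-H_{ii}}$,
\[
w_i=\sqrt{1-H_{ii}}\,\exp\big((e_i^2-z_i^2)/2\big).
\]
The variables $e_i,z_i$ are jointly Gaussian with unit variances and correlation $\sqrt{1-H_{ii}}$. Factoring the difference of squares gives $(e_i^2-z_i^2)/2=\sqrt{H_{ii}}\,N_1N_2$ for independent standard normals $N_1,N_2$. Since $\E e^{bN_1N_2}=(1-b^2)^{-1/2}$ for $|b|<1$, we have $\E w_i=1$, and $w_i$ has a bounded moment of some order greater than $\gamma$. By H\"older's inequality,
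\[
\E[w_i^\gamma(1+e_i^2+z_i^2)]\le C.
\]

Let $t=m^{1/\gamma}$ and $F=\sum_i\min(w_i,t)$. The vectors $e$ and $r$ are images of one standard Gaussian vector under linear maps of norm at most $1$. The Gaussian Poincar\'e inequality gives
\[
\operatorname{Var}F\le C\sum_i\E\big[w_i^2\mathbf 1\{w_i\le t\}(e_i^2+z_i^2)\big]\le Cmt^{2-\gamma}=Cm^{2/\gamma}.
\]
Also $\sum_i\E(w_i-t)_+\le Cmt^{1-\gamma}=Cm^{1/\gamma}$. Therefore
\[
\E\Big|\sum_iw_i-m\Big|\le\sqrt{\operatorname{Var}F}+2\sum_i\E(w_i-t)_+\le Cm^{1/\gamma}.\qedhere
\]
\end{proof}

\begin{thm}\label{ThmReg}
In the regression model above, fix $0<a<1$.
\begin{enumerate}
\item[(i)] If $L\to\infty$, every minibatch sampler of cost at most $(1-a)\sqrt h\,nL$ has $\err\to1$.
\item[(ii)] There is a minibatch sampler with $s=0$ and cost $\lceil(1+a)\max(\sqrt h,\frac12)\,n\log n\rceil$ for which $\err\to0$.
\end{enumerate}
In particular, if $s=0$ and $h\ge1/4$, the smallest achievable error drops from $1$ to $0$ at cost $\sqrt h\,n\log n$.
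\end{thm}

\begin{proof}
For (i), note that given the data, $\theta-\hat\theta_n$ and $\theta'-\hat\theta_n$ are independent $N(0,\Sigma_n)$ vectors, and $\tr\Sigma_n^2\le\sigma^4/d$. By Lemma \ref{LemDesign}, their squared norms tend to $v$ and their inner product tends to $0$ in probability. The same holds with $\hat\theta_{n-\ell}$ in place of $\hat\theta_n$, because
\[
\E|\hat\theta_n-\hat\theta_{n-\ell}|^2=\E\tr\Sigma_{n-\ell}-\E\tr\Sigma_n\to0.
\]
Consider the two-dimensional statistic
\[
W(\xi,y)=\big(y-\xi\cdot\theta',\ \ \xi\cdot(\theta'-\hat\theta_{n-\ell})/\sqrt v\big).
\]
It is centered Gaussian under both $P_{\theta'}$ and $P_\theta$. By the limits just found, its two covariance matrices converge in probability to
\[
I_2\qquad\text{and}\qquad\begin{pmatrix}1+2v&-\sqrt v\\-\sqrt v&1\end{pmatrix},
\]
respectively. The second matrix has largest eigenvalue $1+v+\sqrt{v^2+v}=(1-\sqrt h)^{-1}$. Let $\omega$ be a corresponding unit eigenvector, fix $0<\eta<a$, and take
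\[
\mathcal O=\{\omega\cdot W>\sqrt{2(1-\eta)L}\}.
\]
Then
\[
\log q'=-(1-\eta+o_P(1))L,\qquad\log q=-(1-\eta+o_P(1))(1-\sqrt h)L.
\]
Hence \eqref{EqCriterion} holds with $\delta=\frac12e^{-(1-a)\sqrt hL}$. As in the proof of Theorem \ref{ThmLong}(ii), the sampler leaves at least $\delta n$ observations unread with probability tending to $1$. This proves (i).

For (ii), return an exact draw from the posterior given the distinct observations seen. Let $\kappa=\max(\sqrt h,\frac12)$, and choose $\gamma>1$ with $\kappa<1/\gamma<(1+a)\kappa$. The number $u$ of missed indices satisfies $\E u\le n^{1-(1+a)\kappa}$. Given $u$, the missed set is uniform and independent of the data, so it can be generated by $u$ successive uniform deletions. Applying Lemma \ref{LemDelete} to each deletion, together with convexity and the triangle inequality, gives
\[
\err\le\PP[u>\sqrt n]+Cn^{1/\gamma-1}\,\E u\to0.\qedhere
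\]
\end{proof}

\section{Discussion}

In the models considered here, once $d\gg n/\log n$ an accurate sampler must read almost every observation, and i.i.d.\ minibatches need a growing number of epochs to do so. We end with the limits of these results.

\begin{enumerate}
\item \textbf{Remaining gaps:} Theorem \ref{ThmLong} holds for all families satisfying Assumption \ref{Ass}, but we have matched it only for Gaussians. For $s=0$, sharpness is also open when $d$ lies between $n/\log n$ and $n(\log\log n)^2/\log n$. For $d=O(n/\log n)$, we prove only Theorem \ref{ThmShort}. In regression with $h<1/4$, the order $n\log n$ is settled, but we only know that the constant lies in $[\sqrt h,1/2]$.

\item \textbf{Particular algorithms:} Our thresholds are sharp for the class of minibatch samplers. The samplers that attain them are not Langevin algorithms, and SGLD itself may need many more accesses. The superlinear cost also depends on drawing indices independently. An algorithm that sweeps through the data sees all of it in $n$ accesses, and Theorem \ref{ThmLong}(i) shows that it can omit only a vanishing fraction of that sweep.

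\item \textbf{Larger pre-calculations:} Theorem \ref{ThmLong} allows any summary of $o(n)$ bits, and Theorem \ref{ThmShort} allows a bounded number of bits per parameter at only a constant loss. Some limit is necessary. In the Gaussian model, a sufficiently precise copy of the sample mean makes further data access unnecessary.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BS} Z. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2nd edition, 2010.

\bibitem{BDH} R. Bardenet, A. Doucet and C. Holmes. On Markov chain Monte Carlo methods for tall data. \emph{J. Mach. Learn. Res.} 18, 2017.

\bibitem{CWZ} T. T. Cai, Y. Wang and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.

\bibitem{CBL} N. S. Chatterji, P. L. Bartlett and P. M. Long. Oracle lower bounds for stochastic gradient sampling algorithms. \emph{Bernoulli} 28, 2022.

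\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

\bibitem{DJ} D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 2004.

\bibitem{DSSUV} C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.

\bibitem{Gew} J. Geweke. Getting it right: joint distribution tests of posterior simulators. \emph{J. Amer. Statist. Assoc.} 99, 2004.

\bibitem{HJMR} P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. \emph{IEEE Trans. Inform. Theory} 56, 2010.

\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem{JPS} J. E. Johndrow, N. S. Pillai and A. Smith. No free lunch for approximate MCMC. arXiv:2010.12514, 2020.

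\bibitem{MNS} M. B. Majka, T. Nagapetyan, {\L}. Szpruch, Y. Wu and D. Zhuang. On the computational cost of stochastic gradient Langevin dynamics. arXiv:2609.17750, 2026.

\bibitem{NDH} T. Nagapetyan, A. B. Duncan, L. Hasenclever, S. J. Vollmer, {\L}. Szpruch and K. Zygalakis. The true cost of stochastic gradient Langevin dynamics. arXiv:1706.02692, 2017.

\bibitem{OW} W. Ou and X. Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.

\bibitem{Per} M. Peruggia. On the variability of case-deletion importance sampling weights in the Bayesian linear model. \emph{J. Amer. Statist. Assoc.} 92, 1997.

\bibitem{PSZ} N. Pillai, A. Smith and A. Zaman. No free lunch for stochastic gradient Langevin dynamics. arXiv:2412.01952, 2024.

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WT} M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. \emph{ICML}, 2011.

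\end{thebibliography}

\appendix

\section{Verifying the Technical Estimates}\label{App}

\subsection{Proof of Lemma \ref{LemMoments}}

The $d$ coordinates of $(\theta,\theta',\X_n)$ are i.i.d., and the fourth central moment $A''''+3(A'')^2$ of $R$ is bounded on $J$. By \eqref{EqBayes}, each of
\[
\bar R_j-A'(\theta_j),\qquad\bar R_j-A'(\theta_j'),\qquad\tilde R_j-A'(\theta_j')
\]
is $O(n^{-1/2})$ in $L^4$, the last one provided that $\ell=o(n)$. Since $A''$ is bounded below on $J$, the same bound holds for $A'(\theta_j)-A'(\theta_j')$, for $\theta_j-\theta_j'$ and for $c_j$. This proves the first claim. It also gives
\[
\E\max_jc_j^4\le\frac{Cd}{n^2},\qquad\E|V-V'|\le C\sum_j\E\big[c_j^2|\theta_j-\theta_j'|\big]\le\frac{C\alpha}{\sqrt n}.
\]
It remains to show that $V'/\alpha$ and $D/\alpha$ tend to $1$. Both have variance $O(1/d)$, so we only need their means. By \eqref{EqBayes}, $\E V'=d/(n-\ell)\sim\alpha$.

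For $D$, put $\psi_j=\E[A'(\theta_j)\mid\X_n]-\bar R_j$. Since $c_j$ is a function of $(\theta',\X_n)$,
\[
\E\big[c_j(A'(\theta_j)-A'(\theta'_j))\big]=\E\big[c_j(\bar R_j-A'(\theta_j'))\big]+\E[c_j\psi_j]=\frac1n+\E[c_j\psi_j].
\]
Let $\Lambda(\vartheta)$ be the likelihood of the $j$th coordinate of the data. Then $\Lambda'=n(\bar R_j-A')\Lambda$. Integrating by parts,
\[
n\psi_j=\frac{\int\Lambda(\vartheta)\,dp_0(\vartheta)}{\int\Lambda(\vartheta)p_0(\vartheta)\,d\vartheta},
\]
where $dp_0$ is the distributional derivative of $p_0$. There are no boundary terms, because $\Lambda$ is bounded on $J$ and $p_0$ vanishes at infinity. The denominator is the marginal density of the data, so $\E|\psi_j|\le n^{-1}\int|dp_0|$. By Jensen's inequality, $\psi_j$ is also $O(n^{-1/2})$ in $L^4$. Interpolating, $\psi_j$ is $o(n^{-1/2})$ in $L^2$. Hence $\E[c_j\psi_j]=o(1/n)$ and $\E D\sim\alpha$. \qed

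\subsection{Proof of Lemma \ref{LemTails}}

We use Cram\'er's change of measure. Let $Y$ be the sum in the statement, and let $\tilde\E$ denote expectation under the parameter $\vartheta+tb$. For small $c$, its coordinates lie in the set described in Assumption \ref{Ass}. Since $\sum_j|b_j|^3\le C\varepsilon$, Taylor expansion gives
\[
\log\E_\vartheta e^{tY}=t^2/2+O(\varepsilon t^3).
\]
Similarly, under the new parameter, $Y$ has mean $t+O(\varepsilon t^2)$ and variance $1+O(\varepsilon t)$. By the Berry--Esseen theorem for independent summands, $Y-t$ is then within Kolmogorov distance $O(\varepsilon(1+t)^2)$ of $N(0,1)$. The function $z\mapsto e^{-tz}\mathbf 1\{z>0\}$ has total variation at most $2$, and its standard normal expectation is $e^{t^2/2}\bar\Phi(t)$. Therefore
\begin{align*}
P_\vartheta[Y>t]&=e^{-t^2/2+O(\varepsilon t^3)}\,\tilde\E\big[e^{-t(Y-t)}\mathbf 1\{Y>t\}\big]\\
&=e^{O(\varepsilon t^3)}\Big(\bar\Phi(t)+O\big(\varepsilon(1+t)^2\big)e^{-t^2/2}\Big).
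\end{align*}
The claim follows from $e^{-t^2/2}\le C(1+t)\bar\Phi(t)$. \qed

\subsection{Proof of Lemma \ref{LemDesign}}

When $m/d\to1/\alpha_0$, the Marchenko--Pastur theorem \cite[Chapter 3]{BS} says that
\[
\tr\Sigma_m=d^{-1}\tr\big(\Xi^\top\Xi/d+\sigma^{-2}I_d\big)^{-1}
\]
converges in probability to the solution $v$ of \eqref{EqV}. It is bounded by $\sigma^2$, so it also converges in $L^1$.

Let $\Sigma^{(i)}$ be the posterior covariance without row $i$, so that $\|\Sigma^{(i)}\|\le\sigma^2/d$, and let $v_i=\xi_i^\top\Sigma^{(i)}\xi_i$. The Sherman--Morrison formula gives
\[
H_{ii}=\frac{v_i}{1+v_i},\qquad0\le\tr\Sigma^{(i)}-\tr\Sigma_m=\frac{\xi_i^\top(\Sigma^{(i)})^2\xi_i}{1+v_i}\le\frac{\sigma^2}d.
\]
Fix $\eta>0$. Replacing one row changes $\tr\Sigma_m$ by at most $\sigma^2/d$. By the bounded differences inequality, $\max_i\tr\Sigma^{(i)}\le v+\eta$ outside an event of probability $e^{-cn}$, for large $n$. Since $\xi_i$ is independent of $\Sigma^{(i)}$, Bernstein's inequality for weighted sums of $\chi^2$ variables gives $\PP[v_i>\tr\Sigma^{(i)}+\eta]\le e^{-cn}$. Take a union bound over $i$, and choose $\eta$ so that $(v+2\eta)/(1+v+2\eta)\le h'$. \qed

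\end{document}
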